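\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rP}{\mathcal{P}}
\newcommand{\rI}{\mathcal{I}}
\newcommand{\rS}{\mathcal{S}}
\newcommand{\rT}{\mathcal{T}}
\newcommand{\rM}{\mathcal{M}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\conx}{\mathbb{X}_{\alpha,\beta}}
\newcommand{\cony}{\mathbb{Y}_{\beta}}
\newcommand{\dmf}{\overline{\rho}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}}}
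\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the mean-field limit estimate\\ for a consensus-based min-max algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Huang and Warnett \cite{HW} recently gave a quantitative mean-field limit for the consensus-based min-max algorithm of Borghi, Huang and Qiu \cite{BHQ}. We give a short, self-contained proof of their theorem. It needs fewer moments and yields a rate that is never worse; in mean square the rate is always $N^{-1/2}$. The proof combines one deterministic estimate for a weighted mean with the fact that an i.i.d.\ sample has bounded empirical moments once a few points are set aside. The same estimate produces the mean-field process by Picard iteration.

\section{Introduction}

In a min-max problem, one agent minimizes a cost $\rE:\RR^{d_1}\times\RR^{d_2}\to\RR$ against the best response of a second agent:
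\[
\min_{x\in\RR^{d_1}}\max_{y\in\RR^{d_2}}\rE(x,y).
\]
In applications such as the training of generative adversarial networks \cite{GAN}, the cost is neither convex in $x$ nor concave in $y$. For such costs, Borghi, Huang and Qiu \cite{BHQ} designed a variant of consensus-based optimization (CBO) \cite{PTTM,CCTT}, a derivative-free method in which noisy particles are attracted to a weighted mean of their positions.

Fix $\alpha,\beta>0$ and put $\omega_\alpha:=e^{-\alpha\rE}$ and $\omega_{-\beta}:=e^{\beta\rE}$. For probability measures $\mu^X$ on $\RR^{d_1}$ and $\mu^Y$ on $\RR^{d_2}$ with finite first moments, the two consensus points are
\begin{equation}\label{eq:consensus}
\begin{split}
\cony(\mu^Y,x)&:=\frac{\int y\,\omega_{-\beta}(x,y)\diff\mu^Y(y)}{\int \omega_{-\beta}(x,y)\diff\mu^Y(y)},\\
\conx(\mu^X,\mu^Y)&:=\frac{\int x\,\omega_\alpha(x,\cony(\mu^Y,x))\diff\mu^X(x)}{\int \omega_\alpha(x,\cony(\mu^Y,x))\diff\mu^X(x)}.
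\end{split}
\end{equation}
The algorithm evolves pairs $(X^i,Y^i)$, $i\in[N]:=\{1,\dots,N\}$. With the empirical measures $\rho_t^{X,N}:=\frac1N\sum_i\delta_{X_t^i}$ and $\rho_t^{Y,N}:=\frac1N\sum_i\delta_{Y_t^i}$, it reads
\begin{equation}\label{eq:cbo}\tag{CBO}
\left\{
\begin{aligned}
\diff X_t^i&=-\lambda\big(X_t^i-\conx(\rho_t^{X,N},\rho_t^{Y,N})\big)\diff t+\sigma D\big(X_t^i-\conx(\rho_t^{X,N},\rho_t^{Y,N})\big)\diff B_t^{X,i},\\
\diff Y_t^i&=-\lambda\big(Y_t^i-\cony(\rho_t^{Y,N},X_t^i)\big)\diff t+\sigma D\big(Y_t^i-\cony(\rho_t^{Y,N},X_t^i)\big)\diff B_t^{Y,i}.
\end{aligned}\right.
\end{equation}
Here $\lambda,\sigma>0$, and $D:\RR^d\to\RR^{d\times d}$ is any Lipschitz map, which may differ between the agents. The Brownian motions are independent of each other and of the initial pairs, which are i.i.d.\ with law $\rho_0^X\otimes\rho_0^Y$. Replacing the empirical measures by $\dmf_t^X:=\law(\bX_t)$ and $\dmf_t^Y:=\law(\bY_t)$ gives the mean-field equation
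\begin{equation}\label{eq:mf}\tag{MF CBO}
\left\{
\begin{aligned}
\diff \bX_t&=-\lambda\big(\bX_t-\conx(\dmf_t^X,\dmf_t^Y)\big)\diff t+\sigma D\big(\bX_t-\conx(\dmf_t^X,\dmf_t^Y)\big)\diff B_t^{X},\\
\diff \bY_t&=-\lambda\big(\bY_t-\cony(\dmf_t^Y,\bX_t)\big)\diff t+\sigma D\big(\bY_t-\cony(\dmf_t^Y,\bX_t)\big)\diff B_t^{Y},
\end{aligned}\right.
\end{equation}
again with initial law $\rho_0^X\otimes\rho_0^Y$.

\subsection{Motivation}

The convergence result of \cite{BHQ} concerns \eqref{eq:mf}. To transfer it to the algorithm, one must bound the distance between \eqref{eq:cbo} and \eqref{eq:mf}. The usual tool is synchronous coupling \cite{Szn}. It does not apply directly, because the consensus points are only locally Lipschitz.

For CBO with one agent, this obstacle was overcome on compact hypersurfaces in \cite{FHPS}, without a rate in \cite{HQ}, and on an event of high probability in \cite{FKR}. Gerber, Hoffmann and Vaes \cite{GHV} obtained unconditional algebraic rates. They split off the event on which an empirical moment is large. Outside this event they use Wasserstein stability of the weighted mean, and on it they use moment bounds for the particles. They treat the sampling error with a theorem of Doukhan and Lang \cite{DL} on moments of ratios. Their method has been extended to multiplayer games \cite{HWgames} and to further variants of CBO \cite{Haug}. For a different consensus-based minimax algorithm, uniform-in-time estimates are given in \cite{BDEZ}.

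The work closest to ours is that of Huang and Warnett \cite{HW}, who adapt the method of \cite{GHV} to the nested consensus points \eqref{eq:consensus}. They construct the mean-field process by truncation, the Leray--Schauder theorem and a compactness argument. We know of no other proof of their mean-field limit estimate \cite[Theorem 1.3]{HW}.

The purpose of this paper is to prove that estimate more simply. The main idea is to set aside individual particles. Since the weights are bounded, the few particles that lie far from the origin need no Lipschitz estimate, and they cost only $O(N^{-1/2})$. The others have a deterministic moment bound. This gives a Lipschitz estimate with a deterministic constant and a small additive error, valid on the whole probability space, so Gr\"onwall's inequality applies directly. We also subtract the mean-field consensus point inside each weighted mean, which turns the sampling error into a plain average of centered variables. As a result we need no Wasserstein stability theory, no theorem on ratios, no particle moment bounds uniform in $N$, and no compactness.

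Several ingredients have precedents. Stability estimates that constrain only one of the two measures appear in \cite[Corollary 3.3]{GHV}. Centering a self-normalized average is standard in importance sampling and particle filtering; see \cite{DM}. Truncation at an $N$-dependent level within a coupling argument is used in \cite{BCC}, and our Lemma \ref{lem:outliers} follows the truncation and exponential moment method of Fuk and Nagaev \cite{FN}. For CBO with one agent, Baldi \cite{Baldi} replaced the Leray--Schauder theorem by a contraction argument for a truncated equation.

\subsection{Main Results}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $a\wedge b$ for $\min\{a,b\}$, and $\rP_q(\RR^d)$ for the probability measures with finite $q$th moment. For a random vector $\xi$ and a process $Z$, put
\[
\|\xi\|_r:=(\EE|\xi|^r)^{1/r},\qquad \|Z\|_{r,t}:=\Big\|\sup_{\tau\in[0,t]}|Z_\tau|\Big\|_r .
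\]
The assumptions on the cost are those of \cite{HW}, and they are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{ass:bnd} The function $\rE$ is bounded.
\item\label{ass:lip} For some $C_\rE>0$ and $s\ge0$, and all $z,\bar z\in\RR^{d_1+d_2}$,
\[
|\rE(z)-\rE(\bar z)|\le C_\rE\,(1+|z|+|\bar z|)^s\,|z-\bar z|.
\]
\end{enumerate}
We fix $T>0$ and abbreviate
\[
k:=2s+2 .
\]
The first theorem provides the processes that the second one compares.

\begin{theorem}[Existence and uniqueness]\label{thm:wp}
Let $q\ge 2s+2$, $\rho_0^X\in\rP_q(\RR^{d_1})$ and $\rho_0^Y\in\rP_q(\RR^{d_2})$. Then each of \eqref{eq:cbo} and \eqref{eq:mf} has exactly one continuous strong solution on $[0,T]$ with finite $\|\cdot\|_{q,T}$ norm.
\end{theorem}

\begin{theorem}[Mean-field limit]\label{thm:mfl}
Let $q>2s+2$, $p\in(0,q]$, $\rho_0^X\in\rP_q(\RR^{d_1})$ and $\rho_0^Y\in\rP_q(\RR^{d_2})$. Let $\{(X^i,Y^i)\}_{i\in[N]}$ solve \eqref{eq:cbo}. For each $i$, let $(\bX^i,\bY^i)$ solve \eqref{eq:mf} with initial value $(X_0^i,Y_0^i)$ and Brownian motions $(B^{X,i},B^{Y,i})$. Then, with $C$ independent of $N$,
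\[
\max_{i\in[N]}\left(\EE\Big[\sup_{t\in[0,T]}\big(|X_t^i-\bX_t^i|^p+|Y_t^i-\bY_t^i|^p\big)\Big]\right)^{1/p}\le CN^{-\gamma_*},
\]
where
\[
\gamma_*:=\min\Big\{\frac12,\ \frac{q}{2(s+1)p}\Big\}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:mfl} contains \cite[Theorem 1.3]{HW}, which is the same estimate for $q\ge2s+4$ and $p\in(0,q/2]$ with the exponent
\[
\gamma=\min\Big\{\frac12,\ \frac{q-p}{2p^2},\ \frac{q-(s+2)}{2(s+2)^2}\Big\}.
\]
Indeed, with $P:=\max\{p,s+2\}$ we have $\gamma\le\frac{q-P}{2P^2}\le\frac{q}{2(s+1)p}$, so $\gamma\le\gamma_*$. For $p=2$ we always have $\gamma_*=\frac12$, whereas $\gamma=\frac12$ requires $q\ge(s+2)(s+3)$.
\end{remark}

\begin{remark}
A separate statement, \cite[Theorem 1.2]{HW}, asserts well-posedness of \eqref{eq:mf} for moment orders down to $s+2$ when $s>0$. Orders below $2s+2$ play no role in the mean-field limit estimate, and we do not treat them.
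\end{remark}

\subsection{Paper structure}

Section \ref{sec:lemmas} contains four short lemmas. Theorems \ref{thm:wp} and \ref{thm:mfl} are deduced from them in Sections \ref{sec:wp} and \ref{sec:mfl}. Only textbook results are quoted. Constants $C$ may change from line to line and never depend on $N$, $i$ or $t\in[0,T]$.

\section{Necessary Lemmas}\label{sec:lemmas}

By \ref{ass:bnd} and \ref{ass:lip}, each weight $\omega\in\{\omega_\alpha,\omega_{-\beta}\}$ satisfies
\begin{equation}\label{eq:weight}
C^{-1}\le\omega\le C,\qquad |\omega(z)-\omega(\bar z)|\le C\min\big\{1,\ (1+|\bar z|)^s|z-\bar z|\big\}.
\end{equation}
For the second bound, use $1+|z|+|\bar z|\le2(1+|\bar z|)$ if $|z-\bar z|\le1$, and the first bound otherwise. The first bound also gives
\begin{equation}\label{eq:growth}
|\conx(\mu^X,\mu^Y)|\le C\int|x|\diff\mu^X(x),\qquad \sup_x|\cony(\mu^Y,x)|\le C\int|y|\diff\mu^Y(y).
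\end{equation}

\subsection{Stability estimates for the consensus points}

Let $(I,\pi)$ be a probability space of labels. It will be $(\Omega,\PP)$ in Section \ref{sec:wp}, and $[N]$ with the uniform measure in Section \ref{sec:mfl}. All functions on $I$ and subsets of $I$ are taken to be measurable. We write $f_i$ for the value of $f$ at $i\in I$, and
\[
\pi[f]:=\int f\diff\pi,\qquad |f|_r:=\pi[|f|^r]^{1/r}.
\]
Fix an integrable function $H:I\to[1,\infty)$, a set $J\subseteq I$ of labels to be set aside, and $K\ge1$ such that
\begin{equation}\label{eq:J}
\pi[H^k\one_{J^c}]\le K,\qquad\text{and put}\qquad \eta:=\pi[H\one_J]+\pi(J)^{1/2}.
\end{equation}
In this subsection, $C$ depends only on $K$, $\alpha$, $\beta$, $s$ and $\rE$.

\begin{lemma}[One weighted mean]\label{lem:mean}
Let $\omega\in\{\omega_\alpha,\omega_{-\beta}\}$ and $\zeta\in\RR^d$. Let $z,\bar z:I\to\RR^{d_1+d_2}$, $v,\bar v\in L^1(\pi;\RR^d)$ and $f:I\to[0,\infty)$ satisfy
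\[
|\zeta|\le K,\qquad |\bar v|\le H,\qquad (1+|\bar z|)^s|z-\bar z|\le H^sf .
\]
Then
\[
\left|\frac{\pi[\omega(z)v]}{\pi[\omega(z)]}-\zeta\right|\le C\Big(|v-\bar v|_1+(1\wedge|f|_2)+\eta+\big|\pi[\omega(\bar z)(\bar v-\zeta)]\big|\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:weight}, the left-hand side is at most $C|\pi[\omega(z)(v-\zeta)]|$. We have
\[
\pi[\omega(z)(v-\zeta)]=\pi[\omega(z)(v-\bar v)]+\pi[(\omega(z)-\omega(\bar z))(\bar v-\zeta)]+\pi[\omega(\bar z)(\bar v-\zeta)].
\]
The first term is bounded by $C|v-\bar v|_1$, and the second by $C\pi[H\min\{1,H^sf\}]$. In this last integral, $J$ contributes at most $\eta$. The contribution of $J^c$ is at most $\pi[H\one_{J^c}]\le K$. By Cauchy--Schwarz, it is also at most $\pi[H^{s+1}\one_{J^c}f]\le K^{1/2}|f|_2$.
\end{proof}

We apply this first to $\cony$ and then to $\conx$. Let $x,\bar x\in L^k(\pi;\RR^{d_1})$ and $y,\bar y\in L^2(\pi;\RR^{d_2})$, and let $\mu^X,\mu^Y$ be the laws of $x,y$ under $\pi$. We compare their consensus points with reference values $m\in\RR^{d_1}$ and $u:I\to\RR^{d_2}$. Define the consensus errors and the residuals
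\begin{align*}
a&:=|\conx(\mu^X,\mu^Y)-m|, & \varepsilon^X&:=\big|\pi[\omega_\alpha(\bar x,u)(\bar x-m)]\big|,\\
b_i&:=|\cony(\mu^Y,x_i)-u_i|, & \varepsilon_i^Y&:=\big|\pi[\omega_{-\beta}(\bar x_i,\bar y)(\bar y-u_i)]\big|,
\end{align*}
where $i$ is held fixed in the last integral. The residuals vanish when $m$ and $u_i$ are the consensus points of the configuration $(\bar x,\bar y)$. Finally, put
\[
\Delta:=|x-\bar x|_k+|y-\bar y|_2,\qquad G_i:=H_i^s\big(|x_i-\bar x_i|+\Delta\big).
\]
The stronger norm on $x-\bar x$ will absorb the factor $H^s$.

\begin{lemma}[Both consensus points]\label{lem:stab}
Suppose that \eqref{eq:J} holds with $H=1+|\bar x|+|\bar y|$, and that $|m|\le K$ and $|u|\le K$. Then
\begin{align}
b_i&\le C\big((1\wedge G_i)+\Delta+\eta+\varepsilon_i^Y\big)\qquad\text{for all }i\in I,\label{eq:single}\\
a+|b|_2&\le C\big(\Delta+\eta+\varepsilon^X+|\varepsilon^Y|_2\big).\label{eq:average}
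\end{align}
\end{lemma}

\begin{proof}
Fix $i$ and use Lemma \ref{lem:mean} with $\omega=\omega_{-\beta}$, $z=(x_i,y)$, $\bar z=(\bar x_i,\bar y)$ and $(v,\bar v,\zeta)=(y,\bar y,u_i)$. Since $1+|\bar z|\le H_iH$, we may take $f=H_i^s(|x_i-\bar x_i|+|y-\bar y|)$. Then $|f|_2\le G_i$, which proves \eqref{eq:single}.

Since $\frac sk+\frac1k=\frac12$, H\"older's inequality on $J^c$ gives
\[
|1\wedge G|_2\le\pi(J)^{1/2}+K^{s/k}\big(|x-\bar x|_k+\Delta\big)\le\eta+C\Delta .
\]
Hence \eqref{eq:single} implies $|b|_2\le C(\Delta+\eta+|\varepsilon^Y|_2)$.

Now use Lemma \ref{lem:mean} with $\omega=\omega_\alpha$, $z=(x,\cony(\mu^Y,x))$, $\bar z=(\bar x,u)$ and $(v,\bar v,\zeta)=(x,\bar x,m)$. Since $1+|\bar z|\le2KH$, we may take $f=(2K)^s(|x-\bar x|+b)$. We obtain $a\le C(\Delta+|b|_2+\eta+\varepsilon^X)$, and \eqref{eq:average} follows.
\end{proof}

\subsection{Moment estimate for the dynamics}

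For a continuous adapted process $V$ and a Brownian motion $B$, both in $\RR^d$, put
\[
\rI_t(V):=-\lambda\int_0^tV_\tau\diff\tau+\sigma\int_0^tD(V_\tau)\diff B_\tau .
\]

\begin{lemma}\label{lem:ito}
For $r\ge2$, $t\in[0,T]$ and continuous adapted $V,V'$,
\[
\|\rI(V)-\rI(V')\|_{r,t}^2\le C\int_0^t\|V_\tau-V'_\tau\|_r^2\diff\tau .
\]
The constant depends only on $r$, $T$, $\lambda$, $\sigma$ and the Lipschitz constant of $D$, and not on $d$.
\end{lemma}

\begin{proof}
The Burkholder--Davis--Gundy inequality \cite[Chapter 1, Theorem 7.3]{Mao} states that $\|\int_0^\cdot g\diff B\|_{r,t}^2\le C_r\|\int_0^t|g|^2\diff\tau\|_{r/2}$ for matrix-valued integrands $g$, with $C_r$ depending only on $r$. Together with Cauchy--Schwarz for the drift, it bounds the left-hand side by $C\|\int_0^t|V_\tau-V'_\tau|^2\diff\tau\|_{r/2}$. Now apply Minkowski's inequality.
\end{proof}

\subsection{Estimates for i.i.d. samples}

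We use the Marcinkiewicz--Zygmund inequality \cite[Section 10.3, Theorem 2]{CT} in the following form. If $q\ge2$ and $\xi_1,\dots,\xi_n\in L^q$ are independent centered random vectors in $\RR^d$, then
\begin{equation}\label{eq:mz}
\|\xi_1+\dots+\xi_n\|_q\le C_{q,d}\,\sqrt n\,\max_j\|\xi_j\|_q .
\end{equation}

\begin{lemma}[Setting aside the outliers]\label{lem:outliers}
Let $q>k$, let $\pi$ be uniform on $[N]$, and let $H_1,\dots,H_N\ge1$ be i.i.d.\ with $\EE H_1^q\le A$. There is a random set $J\subseteq[N]$ such that $\pi[H^k\one_{J^c}]\le3A$ for every outcome, and such that $\eta$ from \eqref{eq:J} satisfies
\[
\|\eta\|_q\le CN^{-1/2},\qquad C=C(A,k,q).
\]
\end{lemma}

\begin{proof}
Put $M:=N^{1/q}$ and $J_0:=\{j:H_j>M\}$, and let $F$ be the event that $\pi[H^k\one_{J_0^c}]>3A$. Take $J:=J_0$ outside $F$ and $J:=[N]$ on $F$. The first claim holds by construction, and
\[
\eta\le\pi[H\one_{J_0}]+(\#J_0/N)^{1/2}+(M+1)\one_F .
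\]
We show that each term is $O(N^{-1/2})$ in $L^q$. The first is an average of $N$ i.i.d.\ variables with $q$th moment at most $A$ and mean at most $AM^{1-q}\le AN^{-1/2}$, so \eqref{eq:mz} applies after centering.

For the other two, note that $e^\xi\le1+2\xi$ on $[0,1]$. Thus independent variables $\xi_j\in[0,1]$ satisfy
\[
\EE\exp\Big(\sum_j\xi_j\Big)\le\exp\Big(2\sum_j\EE\xi_j\Big).
\]
With $\xi_j=\one_{\{H_j>M\}}$ this gives $\EE e^{\#J_0}\le e^{2A}$, which settles the second term. With $\xi_j=(H_j/M)^k\one_{\{H_j\le M\}}$ we have $\sum_j\EE\xi_j\le AN^{1-k/q}$ and $F=\{\sum_j\xi_j>3AN^{1-k/q}\}$. Markov's inequality yields $\PP(F)\le\exp(-AN^{1-k/q})$. Since $q>k$, this settles the third term.
\end{proof}

\section{Proof of Theorem \ref{thm:wp}}\label{sec:wp}

\step{Step 1: The particle system.} The coefficients of \eqref{eq:cbo} are locally Lipschitz on $\RR^{N(d_1+d_2)}$, since they are built from locally Lipschitz functions by sums, products, compositions and quotients with positive denominators. They grow at most linearly by \eqref{eq:growth}. An SDE with these two properties and initial value in $L^q$, $q\ge2$, has a unique strong solution, and its $\|\cdot\|_{q,T}$ norm is finite \cite[Chapter 2, Theorems 3.4 and 4.4]{Mao}.

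\step{Step 2: The mean-field equation.} Let $\xi$ be the initial value. Let $\rS$ be the space of continuous processes $Z=(X,Y)$ with $\|Z\|_{q,T}<\infty$ that are adapted to the augmented filtration of $(\xi,B^X,B^Y)$. For $Z\in\rS$, put
\[
\rM_t(Z):=\big(\conx(\law X_t,\law Y_t),\ \cony(\law Y_t,X_t)\big),\qquad \rT Z:=\xi+\rI\big(Z-\rM(Z)\big),
\]
where $\rI$ acts on the two components with $B^X$ and $B^Y$. The process $\rM(Z)$ is adapted, and it is continuous by dominated convergence. The solutions of \eqref{eq:mf} in $\rS$ are the fixed points of $\rT$.

By \eqref{eq:growth} and Lemma \ref{lem:ito} with $V'=0$, there is $L>0$ such that $\|\rT Z\|_{q,t}^2\le L+L\int_0^t\|Z\|_{q,\tau}^2\diff\tau$ for all $Z\in\rS$. Hence $\rT$ preserves the nonempty set
\[
\rS_0:=\{Z\in\rS:\ \|Z\|_{q,t}^2\le Le^{Lt}\text{ for all }t\le T\}.
\]
Put $\dist_t(Z,\bZ):=\|X-\bX\|_{k,t}+\|Y-\bY\|_{2,t}$. By Fatou's lemma, $\rS_0$ is complete under $\dist_T$.

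Given $Z,\bZ\in\rS$, apply Lemma \ref{lem:stab} on $(I,\pi)=(\Omega,\PP)$ with $(x,y)=Z_t$, $(\bar x,\bar y)=\bZ_t$, $(m,u)=\rM_t(\bZ)$ and $J=\emptyset$. By \eqref{eq:growth} and $q\ge k$, we can choose $K$ in terms of an upper bound for $\|\bZ\|_{q,T}$. Both residuals and $\eta$ vanish, so $a+\|b\|_2\le C\dist_t(Z,\bZ)$. Note that $a$ is deterministic. Lemma \ref{lem:ito}, with $r=k$ for the first component and $r=2$ for the second, therefore gives
\begin{equation}\label{eq:picard}
\dist_t(\rT Z,\rT\bZ)^2\le C\int_0^t\dist_\tau(Z,\bZ)^2\diff\tau .
\end{equation}
The constant is uniform on $\rS_0$, so $\rT^n$ has Lipschitz constant at most $((CT)^n/n!)^{1/2}$ there. For large $n$ it is a contraction, and thus $\rT$ has a fixed point. Uniqueness in $\rS$ follows from \eqref{eq:picard} and Gr\"onwall's inequality. \qed

\section{Proof of Theorem \ref{thm:mfl}}\label{sec:mfl}

The processes $(\bX^i,\bY^i)$ are i.i.d., since they arise from i.i.d.\ data by the same Picard iteration. Write $\mathbf Y:=(Y^1,\dots,Y^N)$ and $\overline{\mathbf Y}:=(\bY^1,\dots,\bY^N)$, and define
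\[
\varphi(t):=\max_{i\in[N]}\|X^i-\bX^i\|_{q,t}+N^{-1/2}\|\mathbf Y-\overline{\mathbf Y}\|_{q,t}.
\]
This is finite by Theorem \ref{thm:wp}. We first show that $\varphi(T)\le CN^{-1/2}$, and then pass to a single particle $Y^i$. Let $\pi$ be uniform on $[N]$. By Jensen's inequality, any random variables $g_1,\dots,g_N$ satisfy
\begin{equation}\label{eq:jensen}
\big\|\,|g|_r\big\|_q\le\big\|\,|g|_q\big\|_q\le\max_j\|g_j\|_q\qquad\text{for }1\le r\le q.
\end{equation}

\step{Step 1: The consensus errors at a fixed time.} Fix $t\in[0,T]$. For each outcome, we apply Lemma \ref{lem:stab} with
\[
(x_j,y_j)=(X_t^j,Y_t^j),\quad(\bar x_j,\bar y_j)=(\bX_t^j,\bY_t^j),\quad m=\conx(\dmf_t^X,\dmf_t^Y),\quad u_j=\cony(\dmf_t^Y,\bX_t^j).
\]
The variables $H_j=1+|\bX_t^j|+|\bY_t^j|$ are i.i.d.\ with $\|H_j\|_q\le C$, and we take $J$ from Lemma \ref{lem:outliers}. By that lemma and \eqref{eq:growth}, the hypotheses of Lemma \ref{lem:stab} hold with a deterministic $K$ that does not depend on $N$ or $t$. The residuals are
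\[
\varepsilon^X=\Big|\frac1N\sum_{j=1}^N\omega_\alpha(\bX_t^j,u_j)(\bX_t^j-m)\Big|,\qquad
\varepsilon_i^Y=\Big|\frac1N\sum_{j=1}^N\omega_{-\beta}(\bX_t^i,\bY_t^j)(\bY_t^j-u_i)\Big|.
\]
In both sums, the $j$th term is bounded by $CH_j$. The terms of the first sum are i.i.d., and they are centered by the definition of $m$. Conditionally on $\bX_t^i$, the terms $j\ne i$ of the second sum are i.i.d., and they are centered by the definition of $u_i$. The term $j=i$ contributes at most $CH_i/N$. So \eqref{eq:mz}, used conditionally for the second sum, and Lemma \ref{lem:outliers} give
\begin{equation}\label{eq:small}
\|\varepsilon^X\|_q+\max_i\|\varepsilon_i^Y\|_q+\|\eta\|_q\le CN^{-1/2}.
\end{equation}
Moreover, $\|\Delta\|_q\le\varphi(t)$, by \eqref{eq:jensen} and the identity $|y-\bar y|_2=N^{-1/2}|\mathbf Y_t-\overline{\mathbf Y}_t|$. We now write $a(t)$ and $b(t)$ for the consensus errors at time $t$. Taking $L^q$ norms in \eqref{eq:average}, and using \eqref{eq:jensen} for $|\varepsilon^Y|_2$, we find
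\begin{equation}\label{eq:key}
\|a(t)\|_q+\big\|\,|b(t)|_2\big\|_q\le C\big(\varphi(t)+N^{-1/2}\big).
\end{equation}

\step{Step 2: Coupling for $X^i$ and for the average error in $Y$.} Subtract \eqref{eq:mf} from \eqref{eq:cbo}. Each $X^i-\bX^i$ has the form $\rI(V)-\rI(V')$ with $|V-V'|\le|X^i-\bX^i|+a$. The stacked difference $\mathbf Y-\overline{\mathbf Y}$ has the same form in $\RR^{Nd_2}$, with $|V-V'|\le|\mathbf Y-\overline{\mathbf Y}|+N^{1/2}|b|_2$. Its diffusion map is block diagonal, and so has the same Lipschitz constant as $D$. Lemma \ref{lem:ito} with $r=q$ and \eqref{eq:key} give
\[
\varphi(t)^2\le C\int_0^t\big(\varphi(\tau)^2+N^{-1}\big)\diff\tau .
\]
By Gr\"onwall's inequality,
\begin{equation}\label{eq:phi}
\varphi(T)\le CN^{-1/2}.
\end{equation}
In particular, $\|X^i-\bX^i\|_{p,T}\le CN^{-1/2}$ for every $p\le q$.

\step{Step 3: Coupling for a single particle $Y^i$.} Put $r:=q/(s+1)>2$, so that $\gamma_*=\frac12\min\{1,r/p\}$. Since $\|\cdot\|_p$ increases with $p$, it suffices to treat $p\in[r,q]$. Fix $t$ as in Step 1. H\"older's inequality with $\frac1r=\frac sq+\frac1q$ and \eqref{eq:phi} give
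\[
\|G_i\|_r\le2\,\|H_i\|_q^s\,\varphi(T)\le CN^{-1/2}.
\]
Since $(1\wedge G_i)^p\le G_i^r$, it follows that $\|1\wedge G_i\|_p\le CN^{-r/(2p)}=CN^{-\gamma_*}$. The other terms in \eqref{eq:single} are $O(N^{-1/2})$ in $L^q$ by \eqref{eq:small} and \eqref{eq:phi}. Hence $\|b_i(t)\|_p\le CN^{-\gamma_*}$ for all $t\le T$. Lemma \ref{lem:ito}, applied to $Y^i-\bY^i$ alone, yields
\[
\|Y^i-\bY^i\|_{p,t}^2\le C\int_0^t\big(\|Y^i-\bY^i\|_{p,\tau}^2+N^{-2\gamma_*}\big)\diff\tau .
\]
Gr\"onwall's inequality gives $\|Y^i-\bY^i\|_{p,T}\le CN^{-\gamma_*}$. Together with Step 2, this proves the theorem. \qed

\end{document}
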